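\documentclass[preprint]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Lev}{\mathcal{L}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\DIST}{DIST}
\DeclareMathOperator{\pdx}{par}
\DeclareMathOperator{\PAR}{PAR}
\DeclareMathOperator{\EXT}{EXT}

\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Inverse optimization and the stability of the Balinski--Young characterization of divisor methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balinski and Young showed that divisor methods are essentially the only apportionment methods free of the population paradox.
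We prove a stability version of this theorem with the optimal dependence on the number $n$ of regions.
Consider an anonymous and exact method for $n\ge4$ regions.
Suppose that, between any two of its apportionments, of equal or different house sizes, disjoint population paradoxes have total size at most $\eps$, where $0<\eps\le1$.
Then a single divisor method reproduces each of its apportionments after a reweighting of the populations of total size $O(\eps\log n)$, whatever the house size.
This also bounds the inverse optimization value of Kawane, Nagano, and Izunaga.
If both sizes are measured in the $\ell_q$-norm, the bound is $O(\eps(1+q^{-1}\log n))$.
For $n\ge8$ we give matching examples, for all $\eps\le1$ when $q=1$ and for sufficiently small $\eps$ when $q>1$.
For large $\eps$, our bound grows exponentially in $\eps$, and for $q=1$ such growth is unavoidable.
As an application, a linear program gives upper and lower bounds on the least worst-case paradox of a method that reproduces given observed apportionments.
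\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An apportionment method turns the populations of $n$ regions into integer numbers of seats with a prescribed sum, the house size.
It exhibits the \emph{population paradox} when one region loses seats and another gains seats although the first has grown faster.
The main theoretical argument for divisor methods is a theorem of Balinski and Young~\cite[Appendix~A]{BY}: under standard regularity conditions, a method avoids this paradox if and only if it is a divisor method.

Actual apportionments often come from negotiated revisions and follow no divisor method.
Kawane, Nagano, and Izunaga~\cite{KNI} proposed to assess them by inverse optimization~\cite{AO}.
They fix a divisor method and compute the smallest reweighting of the populations, in the $\ell_1$-norm, under which it returns the observed seats.
The value depends strongly on the method chosen.
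For the Japanese election of 2024, it ranges from $0$ to $2.244$ over the five classical methods.

This raises the question of what such a distance says about fairness.
The Balinski--Young theorem tells us that a method outside the divisor class has some paradox, but it does not say how large.
It leaves room for a method that is far from every divisor method and has only negligible paradoxes.
If such methods existed, a large inverse optimization value would be a weak objection, and the case for divisor methods would rest on treating every paradox, however slight, as fatal.

We settle this question for methods that are anonymous and exact, that is, that ignore the names of the regions and admit the proportional allocation when it is integral.
As in~\cite{BY,GPP,Varshney}, the two apportionments in a paradox may have different house sizes.
For a method $M$, let $\PAR_q(M)$ be the largest $\ell_q$-norm of a family of disjoint paradoxes between two of its apportionments.
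Let $\DIST_q(M)$ be the worst-case $\ell_q$-norm of the reweighting needed by the best single divisor method.
Both are measured on a logarithmic scale, and Section~\ref{sec:inverse} gives the definitions.
It is easy to see that $\PAR_q(M)\le4\DIST_q(M)$.
Our results concern the converse.
\begin{itemize}
  \item For $n\ge4$, $1\le q\le\infty$, and $\eps>0$, we prove that
  \[
    \PAR_q(M)\le\eps\quad\Longrightarrow\quad
    \DIST_q(M)\le C(e^\eps-1)\Bigl(1+\frac{\log_2n}{q}\Bigr),
  \]
  where $C$ is an absolute constant (Theorem~\ref{thm:main}).
  The bound does not depend on the house size, and for $q=\infty$ it does not depend on $n$.
  For $q=1$ and $\eps\le1$, the value of the inverse problem of~\cite{KNI} is $O(\eps\log n)$ on every apportionment of $M$, for one suitable divisor method (Corollary~\ref{cor:opt}).
  \item For $n\ge8$, the bound is optimal up to a constant factor for every $q$ when $\eps$ is sufficiently small, and for $q=1$ whenever $\eps\le1$ (Theorem~\ref{thm:log}).
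  Thus the total size of the paradoxes, unlike their largest size, does not control the distance independently of $n$.
  \item Exponential growth in $\eps$ is necessary when $q=1$.
  For infinitely many $n$, there is a method with $\PAR_1=O(\log n)$ and $\DIST_1=\Omega(n^{1/4})$ (Theorem~\ref{thm:exp}).
\end{itemize}

Besides~\cite{BY,KNI}, the closest work on apportionment studies exact population monotonicity together with the quota condition.
G\"olz, Peters, and Procaccia~\cite{GPP} and Varshney~\cite{Varshney} strengthen the impossibility of combining the two, and Cembrano et al.~\cite{Cembrano} bound deviations from quota.
We know of no earlier stability theorem for the characterization of divisor methods.
Theorems in the same spirit exist in decision theory~\cite{CE} and, with the frequency of violations in place of their size, for Arrow's theorem~\cite{Mossel}.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:inverse} introduces the two measures.
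The stability theorem is proved in Section~\ref{sec:stability} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:application} turns to finite sets of observations, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Apportionment methods and divisor methods}

Let $N=\{1,\dots,n\}$ be the set of regions.
We write $a^+=\max\{a,0\}$.
Logarithms are natural unless a base is shown, $\log0=-\infty$, and $1/q=0$ for $q=\infty$.
Functions and quotients of vectors are taken componentwise.
For a vector $v$, the expression $\|v\|_{q,\,S}$ is the $\ell_q$-norm of its restriction to the indices in a set $S$, or to those satisfying a condition $S$.

An \emph{outcome} is a pair $o=(p,x)$ of populations $p\in\R_{>0}^n$ and seats $x\in\Z_{\ge0}^n$ whose house size $\sum_ix_i$ is at least $n$.
A \emph{method} is a set $M$ of outcomes with the following properties.
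\begin{enumerate}
  \item[(M1)] For every $p\in\R_{>0}^n$ and every integer $K\ge n$, some $(p,x)\in M$ has house size $K$.
  \item[(M2)] (Anonymity) $M$ is closed under permutations of the regions.
  \item[(M3)] (Exactness) $(x,x)\in M$ for every $x\in\Z_{\ge1}^n$.
\end{enumerate}
Ties are allowed.
We assume no continuity, measurability, or homogeneity.

As in~\cite{KNI}, a \emph{divisor criterion} is a strictly increasing function $d$ on $\Z_{\ge0}$ with $k\le d(k)\le k+1$, extended by $d(-1)=0$.
The \emph{divisor method} $D_d$ consists of the outcomes $(p,x)$ for which some divisor $r>0$ satisfies
\begin{equation}
  d(x_i-1)\le p_i/r\le d(x_i)\qquad(i\in N).
  \label{eq:divisor}
\end{equation}
It satisfies (M1)--(M3).
The Webster method has $d(k)=k+1/2$.

\subsection{Intervals and matchings}

A \emph{matching} is a set of ordered pairs of distinct regions in which no region occurs twice.
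The following elementary fact lets us eliminate the divisor.

\begin{lemma}\label{lem:interval}
Let $I_i=[a_i,b_i]\cap\R$ with $-\infty\le a_i\le b_i$ and $b_i\in\R$ for $i\in N$.
Let $\nu_q$ be the maximum, over all matchings, of the $\ell_q$-norm of the numbers $(a_i-b_j)^+$ attached to the pairs $(i,j)$.
Let $\xi_i(t)$ be the distance from $t\in\R$ to $I_i$.
Then $\nu_q\le2\|\xi(t)\|_q$ for every $t$, and some $t$ satisfies $\|\xi(t)\|_q\le\nu_q$ for all $q\in[1,\infty]$.
\end{lemma}

\begin{proof}
The first claim follows from $(a_i-b_j)^+\le\xi_i(t)+\xi_j(t)$.

For the second, repeat the following step while it is possible: if the largest remaining $a_i$ exceeds the smallest remaining $b_j$, form the pair $(i,j)$ and remove both regions.
The intervals $[b_j,a_i]$ of successive pairs are nested.
The intervals $I_l$ of the unpaired regions meet one another, and each meets every $[b_j,a_i]$, since $a_l\le a_i$ and $b_l\ge b_j$.
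Hence all these intervals have a common point $t$.
We have $\xi_l(t)=0$ for unpaired regions and $\xi_i(t)+\xi_j(t)=a_i-b_j$ for pairs, which proves the claim.
\end{proof}

\section{Inverse optimization and the size of paradoxes}
\label{sec:inverse}

\subsection{Distance to a divisor method}

The weighted divisor method of~\cite{KNI} applies $D_d$ to corrected populations $p/w$.
For an outcome $o=(p,x)$, the value of their inverse problem is
\[
  \OPT(o,d)=\min\Bigl\{\|w-\mathbf1\|_1\ \Big|\ w\ge0,\ \sum_iw_i=n,\ \lambda\in\R,\
  w_id(x_i-1)\le\lambda p_i\le w_id(x_i)\ (i\in N)\Bigr\}.
\]
We mainly use a logarithmic version, and transfer the results to $\OPT$ afterwards.
For an outcome $o$ and a set $\Rec$ of outcomes, put
\[
  \dist_q(o,d)=\inf\{\|\log w\|_q\mid w\in\R^n_{>0},\ (p/w,x)\in D_d\},\qquad
  \DIST_q(\Rec)=\inf_d\ \sup_{o\in\Rec}\ \dist_q(o,d).
\]
The weights may depend on the outcome, but the criterion may not.

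Suppose that $d(x_j)>0$ for all $j$.
The \emph{gap} of a pair $(i,j)$ is
\[
  v_{ij}=\Bigl(\log\frac{d(x_i-1)}{p_i}-\log\frac{d(x_j)}{p_j}\Bigr)^+ .
\]
Let $\nu_q(o,d)$ be the largest $\ell_q$-norm of the gaps of a matching.
Condition~\eqref{eq:divisor} for $p/w$ says that $-\log r-\log w_i$ lies between $\log(d(x_i-1)/p_i)$ and $\log(d(x_i)/p_i)$.
Therefore Lemma~\ref{lem:interval} gives
\begin{equation}
  \tfrac12\nu_q(o,d)\le\dist_q(o,d)\le\nu_q(o,d),
  \label{eq:gap}
\end{equation}
and one weight vector achieves the upper bound for all $q$ at once.

\subsection{Size of population paradoxes}

In passing from $o=(p,x)$ to $o'=(p',x')$, region $i$ is a \emph{loser} if $x_i'<x_i$ and a \emph{gainer} if $x_i'>x_i$.
The \emph{paradox size} of a loser $i$ and a gainer $j$ is
\[
  \Bigl(\log\frac{p_i'}{p_i}-\log\frac{p_j'}{p_j}\Bigr)^+ .
\]
For example, size $0.01$ means that the loser has grown by about one percent relative to the gainer.
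Let $\pdx_q(o,o')$ be the largest $\ell_q$-norm of the sizes in a matching of losers with gainers, and put
\[
  \PAR_q(M)=\sup_{o,o'\in M}\pdx_q(o,o').
\]
Thus $q=\infty$ measures the worst single paradox, while $q=1$ adds up paradoxes without counting a region twice.
No divisor criterion enters this definition.

For arbitrary $r,r'>0$, consider the quotients $z=p/r$ and $z'=p'/r'$.
Set $\chi_i=|\log(z_i'/z_i)|$ if $(z_i'-z_i)(x_i'-x_i)<0$, and $\chi_i=0$ otherwise.
The size of a pair $(i,j)$ is at most $\chi_i+\chi_j$, so
\begin{equation}
  \pdx_1(o,o')\le\|\chi\|_1,\qquad \pdx_q(o,o')\le2\|\chi\|_q .
  \label{eq:chi}
\end{equation}
Suppose that $(p/w,x)$ and $(p'/w',x')$ lie in $D_d$ with divisors $r$ and $r'$.
A loser satisfies $z_i'/w_i'\le d(x_i')\le d(x_i-1)\le z_i/w_i$, and a gainer satisfies the reverse inequality between the outer terms.
Hence $\chi_i\le|\log w_i|+|\log w_i'|$, and we obtain
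\begin{equation}
  \PAR_q(M)\le4\DIST_q(M).
  \label{eq:easy}
\end{equation}

\section{Stability of the characterization}
\label{sec:stability}

Throughout this section, $n\ge4$, $q\in[1,\infty]$, $\eps>0$, and $M$ is a method with $\PAR_q(M)\le\eps$.
We put
\[
  s=\lfloor n/4\rfloor,\qquad m=n-2s,\qquad \beta=e^\eps-1,\qquad \alpha=80\beta,\qquad
  \Lambda=1+\frac{\log_2n}{q}.
\]
Note that $2\le m\le5s$.
We first use $2s$ very large regions to hold the divisor nearly fixed, so that $M$ acts as a rounding rule on the other $m$ regions.
The rounding thresholds of this rule for one region may depend on all the others.
We locate them by a fixed point argument, remove this dependence, and finally return to arbitrary outcomes of $M$.

\subsection{Reduction to a rounding rule}

\begin{lemma}\label{lem:near}
For every $(p,x)\in M$, there are $t\in\R$ and $\xi\in\R^n$ with $\|\xi\|_q\le\eps$ and
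$|x_i-p_ie^{t+\xi_i}|\le1$ for all $i\in N$.
\end{lemma}

\begin{proof}
Let $a_i=\log((x_i-1)^+/p_i)$ and $b_i=\log((x_i+1)/p_i)$.
Take a matching whose pairs $(i,j)$ satisfy $a_i>b_j$, and hence $x_i\ge2$.
Set $y_i=x_i-1$ and $y_j=x_j+1$ on each pair, and $y_l=1$ elsewhere.
By (M3), $(y,y)\in M$.
From $(p,x)$ to $(y,y)$, each pair is a paradox of size $a_i-b_j$.
Thus $\nu_q\le\eps$ in Lemma~\ref{lem:interval}, which yields $t$ and $\xi$ with $\|\xi\|_q\le\eps$ and $a_i\le t+\xi_i\le b_i$.
\end{proof}

\begin{lemma}[Rounding rule]\label{lem:round}
Let $A=\{1,\dots,m\}$.
There is a map $\rho\colon\R^m\to\Z_{\ge0}^m$ such that the set $Q$, formed by the pairs $(u,\rho(u))$ and their images under permutations of $A$, has the following properties.
\begin{enumerate}
  \item[(Q1)] For $(u,y)\in Q$, some $(p,x)\in M$ has $p_i=e^{u_i}$ and $x_i=y_i$ for all $i\in A$.
  \item[(Q2)] For $(u,y)\in Q$, the distances from $u_i$ to $[\log((y_i-1)^+),\log(y_i+1)]$ have $\ell_q$-norm at most $\alpha$.
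  \item[(Q3)] For $(u,y),(u',y')\in Q$, we have $\|(u'-u)^+\|_{q,\ y_i'<y_i}\le\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $N\setminus A$ into sets $B_+$ and $B_-$ of size $s$, and let $\theta=\beta s^{-1/q}$.
For $u\in\R^m$ and $K\ge n$, define
\[
  P=\frac{K}{s(e^{7\theta}+e^{-7\theta})},\qquad
  p_i=e^{u_i}\quad(i\in A),\qquad p_j=Pe^{\pm7\theta}\quad(j\in B_\pm).
\]
Choose $x=x(u,K)$ of house size $K$ with $(p,x)\in M$, and take $t$ and $\xi$ from Lemma~\ref{lem:near}.

\emph{The divisor is close to one.}
Fix $u$ and let $K\to\infty$.
The numbers $\omega_j=p_j/K$ for $j\notin A$ sum to one and are at most $1/s$.
Summing the inequalities of Lemma~\ref{lem:near} gives
\[
  e^t\Bigl(\sum_{j\notin A}\omega_je^{\xi_j}+o(1)\Bigr)=1+o(1).
\]
By the power mean inequality, $\sum_j\omega_j|\xi_j|\le\eps s^{-1/q}$.
Jensen's inequality and the bound $e^z\le1+(\beta/\eps)|z|$ for $|z|\le\eps$ now give
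$e^{-\theta}\le\sum_j\omega_je^{\xi_j}\le1+\theta$.
Hence $|t|\le2\theta$ for all large $K$, and then
\begin{equation}
  \|t\mathbf1+\xi\|_{q,\,A}\le2\theta(5s)^{1/q}+\eps\le11\beta .
  \label{eq:active}
\end{equation}
At most $s/4$ regions have $|\xi_j|>4\theta$.
For large $K$, every other region $j\notin A$ satisfies
\begin{equation}
  x_j\ge Pe^\theta-1>P\quad(j\in B_+),\qquad
  x_j\le Pe^{-\theta}+1<P\quad(j\in B_-).
  \label{eq:reference}
\end{equation}

\emph{Definition of $\rho$.}
By~\eqref{eq:active}, for each $u$ the restriction $x(u,K)|_A$ takes finitely many values as $K$ varies.
By Tychonoff's theorem, the maps $u\mapsto x(u,K)|_A$ have a cluster point $\rho$ in the product topology.
That is, on any finite set of vectors $u$, the map $\rho$ agrees with $x(\cdot,K)|_A$ for arbitrarily large $K$.
This gives (Q1) by anonymity, and (Q2) by~\eqref{eq:active}.

\emph{Proof of \textup{(Q3)}.}
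Realize the two given pairs by outcomes of the above form with a common large $K$, permuted within $A$ as necessary.
In the second outcome, also interchange $B_+$ and $B_-$.
By~\eqref{eq:reference}, at least $s/2$ regions of $B_-$ are gainers, and each has logarithmic growth $14\theta$.
The at most $5s$ losers in $A$ can be divided into ten groups, each of which can be matched into these gainers.
Hence $\|(u'-u-14\theta\mathbf1)^+\|_{q,\ y_i'<y_i}\le10\eps$.
The norm in (Q3) is therefore at most $10\eps+14\theta(5s)^{1/q}\le80\beta$.
\end{proof}

\subsection{Local thresholds}

Fix an integer $T\ge1$, and put $J_0=[-T,0]$ and $J_k=[\log k,\log(k+1)]$ for $k\ge1$.
For a vector $k$ of seat numbers, we look for a point at which every region $i$ is simultaneously at the threshold between $k_i$ and $k_i+1$ seats.

\begin{lemma}[Local thresholds]\label{lem:local}
There is a map $f\colon\Z_{\ge0}^m\to\R^m$ with $f_i(k)\in J_{k_i}$ that has the following properties.
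\begin{enumerate}
  \item[(i)] $\|f(k)-f(k')\|_{q,\ k_i=k_i'}\le24\alpha$ for all $k$ and $k'$.
  \item[(ii)] For all $k$ and all $(u,y)\in Q$ with $\min_iu_i\ge-T$,
  \[
    \|(u-f(k))^+\|_{q,\ y_i\le k_i}\le5\alpha,\qquad
    \|(f(k)-u)^+\|_{q,\ y_i>k_i}\le5\alpha .
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in\R^m$, let $\tilde v$ be obtained by rounding the coordinates independently and without bias to adjacent multiples of $\alpha/m$.
Then $\|\tilde v-v\|_q\le\alpha$.
Put $Y(v)=\rho(\tilde v)$.
For fixed $k$, the function $\phi_i(v)=\Pr[Y_i(v)>k_i]$ is continuous.
Consider the map of the box $\prod_iJ_{k_i}$ into itself whose $i$th coordinate is the projection of $v_i+1/2-\phi_i(v)$ onto $J_{k_i}$.
By Brouwer's theorem it has a fixed point, which we call $f(k)$.
With $Y=Y(f(k))$, we have
\begin{equation}
\begin{aligned}
  f_i(k)<\max J_{k_i}&\ \Longrightarrow\ \Pr[Y_i>k_i]\ge1/2,\\
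  f_i(k)>\min J_{k_i}&\ \Longrightarrow\ \Pr[Y_i\le k_i]\ge1/2.
\end{aligned}
\label{eq:half}
\end{equation}
We use the following consequence of the convexity of the norm.
If a random set $S$ always satisfies $\|v\|_{q,S}\le c$ and contains each element of $I$ with probability at least $\pi$, then $\|v\|_{q,I}\le c/\pi$.

(i) Let $Y'=Y(f(k'))$ be independent of $Y$.
By (Q3) and the rounding bound, we always have $\|(f(k')-f(k))^+\|_{q,\ Y_i'<Y_i}\le3\alpha$.
If $k_i=k_i'$ and $f_i(k)<f_i(k')$, then \eqref{eq:half} gives $\Pr[Y_i'<Y_i]\ge1/4$.
These indices thus contribute norm at most $12\alpha$.
Interchanging $k$ and $k'$ bounds the remaining ones.

(ii) Consider the indices with $y_i\le k_i$.
Those with $f_i(k)=\log(k_i+1)$ contribute norm at most $\alpha$ by (Q2).
Each of the others has $\Pr[y_i<Y_i]\ge1/2$ by~\eqref{eq:half}.
Since (Q3) gives $\|(u-f(k))^+\|_{q,\ y_i<Y_i}\le2\alpha$, they contribute at most $4\alpha$.

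Now consider the indices with $y_i>k_i$.
Those with $k_i=0$ and $f_i(k)=-T$ contribute nothing.
Those with $k_i\ge1$ and $f_i(k)=\log k_i$ contribute at most $\alpha$ by (Q2).
The others have $\Pr[Y_i<y_i]\ge1/2$ and contribute at most $4\alpha$, as before.
\end{proof}

\subsection{From local thresholds to a common criterion}

The next lemma is the source of the logarithm.
It is a worst-case, real-valued relative of direct product and agreement theorems~\cite{DS,DFH}.
The proof replaces a distribution by the product of its marginals in logarithmically many steps, an idea familiar from crossover in population genetics~\cite{RRS}.

\begin{lemma}[Agreement]\label{lem:agree}
Let $\Sigma$ be a finite set, and let $f\colon\Sigma^m\to\R^m$ satisfy $\|f(k)-f(k')\|_{q,\ k_i=k_i'}\le\gamma$ for all $k$ and $k'$.
There are functions $g_i\colon\Sigma\to\R$, with $g_i(a)$ in the convex hull of $\{f_i(k)\mid k_i=a\}$, such that $g(k)=(g_i(k_i))_{i=1}^m$ satisfies
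\[
  \|f(k)-g(k)\|_\infty\le\gamma,\qquad \|f(k)-g(k)\|_q\le6\gamma\Lambda\qquad(k\in\Sigma^m).
\]
\end{lemma}

\begin{proof}
The convex hull conditions define a compact box $G$ of candidates $g$, and every $g\in G$ satisfies the first inequality.
We may thus assume $q<\infty$.
Put $b=\lceil2^q\rceil\le3^q$ and $h=\lceil(\log_2m)/q\rceil\le\Lambda$.
The expression $\E_{k\sim\mu}\|f(k)-g(k)\|_q^q$ is convex in $g$ and linear in the distribution $\mu$ on $\Sigma^m$.
By the minimax theorem, it suffices to make it at most $(6h\gamma)^q$ for each fixed $\mu$.

Since $b^h\ge m$, we can label the coordinates by distinct words in $\{1,\dots,b\}^h$.
Let $A_{j,c}$ be the set of coordinates whose $j$th letter is $c$.
For $0\le j\le h$, group the coordinates by their first $j$ letters.
Let $\mu_j$ be the distribution under which these groups are independent and each has the same marginal as under $\mu$.
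Then $\mu_0=\mu$, and $\mu_h$ is a product distribution.
Define $g_i(a)$ by setting $k_i=a$ in $f_i(k)$ and averaging the other coordinates under $\mu_h$.
Then $g\in G$.
Put
\[
  V_j=\bigl(\E_{k\sim\mu_j}\|f(k)-g(k)\|_q^q\bigr)^{1/q}.
\]

\emph{Bound on $V_h$.}
Let $E_{j,c}$ be conditional expectation under $\mu_h$ given the coordinates in $A_{j,c}$.
Resampling the other coordinates changes $f|_{A_{j,c}}$ by at most $\gamma$ in the $\ell_q$-norm.
By Jensen's inequality,
\begin{equation}
  \sum_{c=1}^b\ \sum_{i\in A_{j,c}}\|f_i-E_{j,c}f_i\|_{L_q(\mu_h)}^q\le b\gamma^q\le(3\gamma)^q .
  \label{eq:resample}
\end{equation}
If $i$ has label $c_1\cdots c_h$, then $\bigcap_jA_{j,c_j}=\{i\}$, and independence gives $E_{1,c_1}\cdots E_{h,c_h}f_i=g_i(k_i)$.
These operators are contractions of $L_q(\mu_h)$, so telescoping yields
\[
  \|f_i-g_i\|_{L_q(\mu_h)}\le\sum_{j=1}^h\|f_i-E_{j,c_j}f_i\|_{L_q(\mu_h)}.
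\]
Taking the $\ell_q$-norm over $i$ and using~\eqref{eq:resample}, we get $V_h\le3h\gamma$.

\emph{Comparison of $V_{j-1}$ and $V_j$.}
Draw $k^1,\dots,k^b$ independently from $\mu_{j-1}$, and let $k^*$ agree with $k^c$ on $A_{j,c}$ for each $c$.
Then $k^*$ has distribution $\mu_j$, and
\[
  V_{j-1}^q=\E\sum_{c=1}^b\ \sum_{i\in A_{j,c}}|f_i(k^c)-g_i(k_i^*)|^q .
\]
For each $c$, the hypothesis gives $\|f(k^c)-f(k^*)\|_{q,\,A_{j,c}}\le\gamma$.
Minkowski's inequality therefore yields $V_{j-1}\le V_j+b^{1/q}\gamma\le V_j+3\gamma$.
Consequently $V_0\le6h\gamma$.
\end{proof}

\begin{lemma}\label{lem:criterion}
There is a divisor criterion $d$ such that every $(u,y)\in Q$ has $d(y_i)>0$ for all $i\in A$, and the distances $\zeta_i$ from $u_i$ to $[\log d(y_i-1),\log d(y_i)]$ satisfy
$\|\zeta\|_\infty\le30\alpha$ and $\|\zeta\|_q\le300\alpha\Lambda$.
\end{lemma}

\begin{proof}
Let $Q_T$ consist of the pairs in $Q$ with $\min_iu_i\ge-T$ and $\max_iy_i\le T$.
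Apply Lemma~\ref{lem:agree} to the map of Lemma~\ref{lem:local}, with $\Sigma=\{0,\dots,T\}$ and $\gamma=24\alpha$.
This gives functions with $g_i(a)\in J_a$.
Set $g_i(-1)=-\infty$, and for $(u,y)\in Q_T$ let
\[
  \eta_i=(u_i-g_i(y_i))^++(g_i(y_i-1)-u_i)^+ .
\]
At most one of the two terms is nonzero.
We bound the first by Lemma~\ref{lem:local}(ii) with $k=y$, and the second by the same lemma with $k=(y-\mathbf1)^+$.
Together with Lemma~\ref{lem:agree}, this gives
\begin{equation}
  \|\eta\|_\infty\le29\alpha,\qquad\|\eta\|_q\le2(5\alpha+144\alpha\Lambda)\le298\alpha\Lambda .
  \label{eq:eta}
\end{equation}
The conditions $g_i(a)\in J_a$ and~\eqref{eq:eta}, for all pairs in $Q_T$, define a convex set of tuples $(g_1,\dots,g_m)$.
This set is invariant under permutations, because $Q_T$ is.
Averaging over permutations, we may assume $g_1=\dots=g_m$.

Put $d_T(a)=e^{g_1(a)}\in[a,a+1]$ for $0\le a\le T$.
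As $T\to\infty$, a subsequence converges pointwise to a function $d_*$.
Each $(u,y)\in Q$ belongs to $Q_T$ for all large $T$.
Hence $d_*(y_i)\ge e^{u_i-29\alpha}>0$, and \eqref{eq:eta} holds with $\log d_*$ in place of each $g_i$.
Finally, set
\[
  d(a)=\min\bigl\{d_*(a),\ \max\{a,(a+1)e^{-\alpha/m}\}\bigr\}.
\]
Then $a\le d(a)<a+1$, so $d$ is a divisor criterion.
Each finite logarithm has changed by at most $\alpha/m$, which increases either norm by at most $\alpha$.
\end{proof}

\subsection{The stability theorem}

So far, $d$ describes only outcomes in which $2s$ regions are very large.
We now use these outcomes to test all the others.

\begin{theorem}[Stability]\label{thm:main}
Let $n\ge4$, $q\in[1,\infty]$, and $\eps>0$, and let $M$ satisfy \textup{(M1)--(M3)} and $\PAR_q(M)\le\eps$.
There is a divisor criterion $d$ such that every $(p,x)\in M$ admits weights $w\in\R_{>0}^n$ with $(p/w,x)\in D_d$ and
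\[
  \|\log w\|_\infty\le C(e^\eps-1),\qquad
  \|\log w\|_q\le C(e^\eps-1)\Bigl(1+\frac{\log_2n}{q}\Bigr).
\]
Here $C$ is an absolute constant, and $C=2\cdot10^5$ suffices.
\end{theorem}

\begin{proof}
Take $d$ from Lemma~\ref{lem:criterion}, and let $o=(p,x)\in M$.

\emph{The gaps are defined.}
Suppose that $d(x_j)=0$ for some $j$, so that $x_j=0$ and $d(0)=0$.
Since the house size is at least $n$, another region has at least two seats.
By anonymity, assume $x_1\ge2$ and $x_2=0$.
Take any $u$ with $u_1=-2\alpha$, and let $y=\rho(u)$.
Then $y_1\le1$ by (Q2), and $y_2\ge1$ because $d(y_2)>0$.
From $o$ to the outcome supplied by (Q1), region~1 loses and region~2 gains.
The size of this paradox tends to infinity as $u_2\to-\infty$, a contradiction.

\emph{The gaps are small.}
Consider a matching of at most $\lfloor m/2\rfloor$ pairs with positive gaps $v_{ij}$.
By anonymity, we may assume that it lies in $A$.
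On each pair $(i,j)$, set
\[
  u_i=\log d(x_i-1)-\tfrac14v_{ij},\qquad u_j=\log d(x_j)+\tfrac14v_{ij}.
\]
These numbers are finite, since $v_{ij}>0$ forces $d(x_i-1)>0$.
Set the other coordinates of $u$ to zero, and let $y=\rho(u)$ and $\zeta$ be as in Lemma~\ref{lem:criterion}.

If $y_i\ge x_i$, then $\zeta_i\ge v_{ij}/4$.
If $y_j\le x_j$, then $\zeta_j\ge v_{ij}/4$.
In the remaining case, $i$ loses and $j$ gains from $o$ to the outcome supplied by (Q1), with paradox size
\[
  (u_i-\log p_i)-(u_j-\log p_j)=\tfrac12v_{ij}.
\]
The vector $v$ of gaps therefore satisfies
\[
  \|v\|_q\le4\|\zeta\|_q+2\eps\le1200\alpha\Lambda+2\eps,\qquad
  \|v\|_\infty\le\max\{4\|\zeta\|_\infty,2\eps\}\le120\alpha .
\]
Every matching splits into two matchings of the permitted size, because $\lfloor n/2\rfloor\le2\lfloor m/2\rfloor$.
Hence $\nu_q(o,d)\le2400\alpha\Lambda+4\eps\le C\beta\Lambda$ and $\nu_\infty(o,d)\le120\alpha\le C\beta$.
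The common weight vector in~\eqref{eq:gap} completes the proof.
\end{proof}

\begin{corollary}\label{cor:opt}
There is an absolute constant $C'$ with the following property.
If $n\ge4$, $0<\eps\le1$, and $M$ is a method with $\PAR_1(M)\le\eps$, then some divisor criterion $d$ satisfies $\OPT(o,d)\le C'\eps\log n$ for every $o\in M$.
\end{corollary}

\begin{proof}
Take $d$ and $w$ from Theorem~\ref{thm:main}.
Since $\|\log w\|_\infty$ is bounded by an absolute constant, $\|w-\mathbf1\|_1=O(\|\log w\|_1)=O(\eps\log n)$.
The vector $\hat w=nw/\sum_iw_i$ is feasible in the definition of $\OPT$, and $\|\hat w-w\|_1=|n-\sum_iw_i|\le\|w-\mathbf1\|_1$.
\end{proof}

\begin{remark}
If $M$ has no paradox of positive size, we can let $\eps\to0$ and take a pointwise limit $d$ of the criteria along a subsequence.
Then $k\le d(k)\le k+1$, and every outcome of $M$ satisfies $\max_id(x_i-1)/p_i\le\min_jd(x_j)/p_j$.
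Apart from the treatment of ties, this is the conclusion of Balinski and Young.
Their theorem was not used in the proof.
\end{remark}

\section{Sharpness of the bound}
\label{sec:lower}

\subsection{Outcomes that no criterion fits}

Both constructions use the following outcomes.
Let $1\le H\le n/2$, $k\in\Z_{\ge2}^H$, and $\sigma\in\R$.
Give region $i\le H$ the population $(k_i+1/2)e^\sigma$, and call $k_i$ its \emph{level}.
Give $H$ further \emph{reference} regions population $3/2$, and give every remaining region population $1$ and one seat.
In the outcome $o^-(k,\sigma)$, region $i\le H$ has $k_i$ seats and each reference region has two.
In $o^+(k,\sigma)$, region $i\le H$ has $k_i+1$ seats and each reference region has one.

\begin{lemma}\label{lem:witness}
Let $F^-$ and $F^+$ be nonempty finite subsets of $\Z_{\ge2}^H$ such that each level occurs equally often, on average, in a vector of $F^-$ and in a vector of $F^+$.
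Let $\kappa=\sigma-\sigma'\in(0,1]$, and let $\Rec$ consist of $o^-(k,\sigma)$ for $k\in F^-$ and $o^+(k,\sigma')$ for $k\in F^+$.
For every divisor criterion $d$, some $o\in\Rec$ satisfies
\[
  \dist_q(o,d)\ge\tfrac14H^{1/q}\kappa\qquad\text{and}\qquad\OPT(o,d)\ge\tfrac14H\kappa .
\]
\end{lemma}

\begin{proof}
For a level $a$, put $\psi_a=\log\frac{a+1/2}{d(a)}-\log\frac{3/2}{d(1)}$.
Match the first $H$ regions with the reference regions, putting the reference region first in $o^-$ and second in $o^+$.
A pair at level $a$ has gap $(\psi_a+\sigma)^+$ in $o^-$ and $(-\psi_a-\sigma')^+$ in $o^+$.
After each is truncated at $\kappa$, these two numbers sum to $\kappa$.
Averaging over $F^-$ and $F^+$ shows that the truncated gaps of some $o\in\Rec$ sum to at least $H\kappa/2$.
The first bound follows from H\"older's inequality and~\eqref{eq:gap}.

If a pair $(i,j)$ has truncated gap $v>0$, then every $w$ feasible for $\OPT(o,d)$ has $w_i\le e^{-v}w_j$.
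Hence
\[
  |w_i-1|+|w_j-1|\ge(1-w_i)+e^{-v}(w_j-1)\ge1-e^{-v}\ge v/2 .
\]
Summing over the pairs proves the second bound.
\end{proof}

\subsection{The logarithmic factor}

We modify the Webster method by raising a threshold according to the logarithm of the number of regions close to it.
The estimate is modeled on the almost additivity of $t\log t$ that underlies the constructions of Ribe~\cite{Ribe} and Kalton and Peck~\cite{KP} in functional analysis.

\begin{theorem}\label{thm:log}
There is an absolute constant $c>0$ such that, for all $n\ge8$ and $q\in[1,\infty]$, and all $\eps>0$ sufficiently small in terms of $n$ and $q$, some method $M$ satisfies
\[
  \PAR_q(M)\le\eps\qquad\text{and}\qquad\DIST_q(M)\ge c\,\eps\Bigl(1+\frac{\log_2n}{q}\Bigr).
\]
For $q=1$, this holds for every $\eps\in(0,1]$.
In that case, moreover, every divisor criterion $d$ has $\OPT(o,d)\ge c\,\eps\log n$ for some $o\in M$ in which all regions have a seat.
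\end{theorem}

\begin{proof}
Put $L=\lfloor\sqrt{n/2}\rfloor\ge2$, $H=L^2$, $\Lev=\{2,\dots,L+1\}$, and
\[
  \tau=\frac{\eps}{4n^{1/q}\min\{q,\log n\}}.
\]
We take $\eps$ so small that $(\sqrt{n/2}+3/2)(n^\tau-1)\le1/4$.
For $q=1$ and $\eps=1$, the left side is below $0.24$ at $n=8$ and decreases in $n$, so every $\eps\le1$ is allowed.

\emph{The method.}
Let $\varphi\colon\R\to[0,1]$ be continuous, equal to one on $[1/2,3/4]$, and zero outside $(0,1)$.
For $z\in\R_{>0}^n$, define
\[
  c_a(z)=\max\Bigl\{1,\sum_{i\in N}\varphi(z_i-a)\Bigr\},\qquad
  d_z(a)=\begin{cases}(a+\frac12)\,c_a(z)^\tau&\text{if }a\in\Lev,\\ a+\frac12&\text{if }a\in\Z_{\ge0}\setminus\Lev.\end{cases}
\]
Then $a+1/2\le d_z(a)\le a+3/4$.
Let $M$ consist of the outcomes $(p,x)$ such that, for some $r>0$, the quotients $z=p/r$ satisfy $d_z(x_i-1)\le z_i\le d_z(x_i)$ for all $i$.

Properties (M2) and (M3) are immediate.
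For (M1), fix $p$ and $K$.
For each $r$, the sums of the admissible roundings form a nonempty interval of integers.
By continuity of $d_z$, the set of $r$ that admit a sum at most $K$ is closed in $(0,\infty)$, and so is the set of $r$ that admit a sum at least $K$.
The first contains all large $r$, the second contains all small $r$, and together they cover $(0,\infty)$.
They therefore meet, which proves (M1).

\emph{Its paradoxes.}
Take two outcomes with quotients $z$ and $z'$, and define $\chi$ as in~\eqref{eq:chi}.
If $i$ is a loser with $\chi_i>0$, then for $a=x_i'$ we have
\[
  d_z(a)\le z_i<z_i'\le d_{z'}(a).
\]
For a gainer, the same holds with the outcomes interchanged.
In both cases $a\in\Lev$, both quotients lie in $[a+1/2,a+3/4]$, and $\chi_i\le\tau|\log(c_a(z)/c_a(z'))|$.
In particular, $\|\chi\|_q\le\tau n^{1/q}\log n$.

Let $\underline c_a\le\overline c_a$ be the two numbers $c_a(z)$ and $c_a(z')$.
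At most $\underline c_a$ regions with $\chi_i>0$ belong to level $a$.
On the levels where such a region exists, both numbers equal the corresponding sums of values of $\varphi$.
Over these levels, therefore, $\sum_a\overline c_a\le2n$.
For $q<\infty$, the inequality $\log t\le qt^{1/q}$ gives
\[
  \|\chi\|_q^q\le\tau^q\sum_a\underline c_a\bigl(\log(\overline c_a/\underline c_a)\bigr)^q
  \le(q\tau)^q\sum_a\overline c_a\le2n(q\tau)^q .
\]
Combining the two bounds with~\eqref{eq:chi}, we get $\PAR_q(M)\le4\tau n^{1/q}\min\{q,\log n\}=\eps$.

\emph{Its distance.}
Let $F^-$ consist of the constant vectors $(a,\dots,a)$ with $a\in\Lev$.
Let $F^+$ consist of one vector listing each level of $\Lev$ exactly $L$ times.
Put $\sigma=\tau\log H$ and $\sigma'=\tau\log L$.
The outcomes of Lemma~\ref{lem:witness} belong to $M$ with $r=1$, because their first $2H$ regions lie exactly at thresholds.
Here $\kappa=\tau\log L\le1$.
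Since $n<2(L+1)^2\le\min\{8H,L^5\}$, the lemma gives
\[
  \DIST_q(M)\ge\tfrac14H^{1/q}\tau\log L\ge\frac{\eps}{640}\max\Bigl\{1,\frac{\log n}{q}\Bigr\}.
\]
For $q=1$, it gives the same lower bound for $\OPT$.
\end{proof}

Each single outcome of this method belongs to some divisor method.
The lower bound arises only because one criterion must serve all outcomes.

\subsection{Large paradoxes}

The factor $e^\eps-1$ entered in Lemma~\ref{lem:round}, where reweighting one region can move the divisor for all the others.
A method can exploit this effect to stay away from the thresholds at which its inconsistencies would show.

\begin{theorem}\label{thm:exp}
Let $n=2L^4$ with an integer $L\ge2$.
There is a method $M$ with $\PAR_1(M)\le2\log n+5$ and $\DIST_1(M)\ge L/8$.
In particular, for $\eps=2\log n+5$ we have $\DIST_1(M)=\Omega(e^{\eps/8})$.
\end{theorem}

\begin{proof}
Put $H=L^4$ and $\tau=1/(4L^3)$, and arrange the levels $\Lev=\{2,\dots,L^2+1\}$ in an $L\times L$ array.
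The \emph{window} of $a\in\Lev$ is $[(a+1/2)e^{-\tau},(a+1/2)e^\tau]$, which is contained in $(a,a+1)$.
The method consists of three kinds of outcomes and their permutations.
We attach a divisor $r$, and hence quotients $z=p/r$, to each.
\begin{enumerate}
  \item \emph{Exact outcomes} are those in (M3), with $r=1$.
  \item \emph{Special outcomes} also have $r=1$.
  For each row, take $o^-(k,\tau)$, where $k$ lists each level of that row $L^3$ times.
  For each column, take $o^+(k,-\tau)$ with $k$ defined in the same way.
  \item \emph{Ordinary outcomes} are defined for every $p$ and $K\ge n$.
  Take a Webster apportionment $x^0$ of house size $K$ with divisor $r_0$.
  Call a region $i_0$ with the most seats \emph{exceptional}.
  If $\log r$ is uniform on $[\log r_0,1+\log r_0]$, the expected number of quotients in windows is at most $2\tau L^2n=L^3$.
  Fix $r$ in this range for which the number is at most $L^3$.
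  Round $z_i$ to the nearest integer for $i\ne i_0$, with halves rounded down, and give the remaining seats to $i_0$.
\end{enumerate}
In an ordinary outcome, $x_i\le x_i^0$ for $i\ne i_0$, and hence $1\le x_{i_0}^0\le x_{i_0}\le nx_{i_0}^0$.
Also $x_{i_0}^0/(2e)\le z_{i_0}\le3x_{i_0}^0/2$, so $|\log(x_{i_0}/z_{i_0})|\le\log(2en)$.
The set $M$ is a method, and Lemma~\ref{lem:witness} with $\kappa=2\tau$ gives $\DIST_1(M)\ge L/8$.

Take two outcomes of $M$, and define $\chi$ as in~\eqref{eq:chi}.
Call the distance from $\log z_i$ to $[\log((x_i-1/2)^+),\log(x_i+1/2)]$ the \emph{error} of region $i$.
Then $\chi_i$ is at most the sum of its errors in the two outcomes.
The error is at most $\log(2en)$ for an exceptional region and at most $\tau$ otherwise.
The regions that are exceptional in either outcome thus contribute at most $2\log(2en)+2\tau$ to $\|\chi\|_1$.

Consider any other region with $\chi_i>0$, say with $x_i'<x_i$ and $z_i<z_i'$.
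Then $z_i<x_i-1/2$ or $z_i'>x_i'+1/2$.
In the first case, the first outcome is special, with $x_i=a+1$ and $z_i$ the left end of the window of some $a\in\Lev$.
Since $x_i'\le a$ and the error is at most $\tau$, the quotient $z_i'$ lies in the same window.
The second case is symmetric.
Thus $z_i$ and $z_i'$ are distinct points of one window.

There are at most $L^3$ such regions.
Indeed, there are none if one outcome is exact, if both come from rows, or if both come from columns.
If one outcome is ordinary, the bound follows from the choice of $r$.
If one comes from a row and the other from a column, they share only one level.
Altogether,
\[
  \|\chi\|_1\le2\log(2en)+2\tau+2\tau L^3\le2\log n+5 .\qedhere
\]
\end{proof}

\section{Application to observed apportionments}
\label{sec:application}

In practice one sees a finite record $\Rec$ of outcomes, and the method behind it is unknown.
Define
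\[
  \EXT_q(\Rec)=\inf\{\PAR_q(M)\mid M\text{ is a method and }\Rec\subseteq M\}.
\]
This is the amount of paradox that must be accepted by anyone who defends the record by an anonymous and exact rule.

\begin{corollary}\label{cor:record}
Let $n\ge4$, let $\Rec$ be a nonempty finite set of outcomes, and let $\Delta=\DIST_q(\Rec)$.
With $C$ as in Theorem~\ref{thm:main},
\[
  \log\Bigl(1+\frac{\Delta}{C(1+q^{-1}\log_2n)}\Bigr)\le\EXT_q(\Rec)\le4\Delta .
\]
\end{corollary}

\begin{proof}
Every method containing $\Rec$ has $\DIST_q\ge\Delta$, so Theorem~\ref{thm:main} gives the lower bound.
For any criterion $d$, adding all permutations of the outcomes in $\Rec$ to $D_d$ produces a method.
Applying~\eqref{eq:easy} and taking the infimum over $d$ gives the upper bound.
\end{proof}

\paragraph{Computation}
Let $\Rec=\{(p^l,x^l)\}_l$, and suppose that all regions have a seat, as in~\cite{KNI}.
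We may then take $d(0)=0$.
The number $\DIST_1(\Rec)$ is the value of the following linear program in $\Delta$, $t^l$, $\zeta_i^l\ge0$, and $\delta_k$:
\begin{alignat*}{2}
  &\text{minimize}\quad&&\Delta\\
  &\text{subject to}\quad&&\textstyle\sum_{i\in N}\zeta_i^l\le\Delta\qquad(\text{all }l),\\
  &&&\log p_i^l+t^l-\zeta_i^l\le\delta_{x_i^l}\qquad(\text{all }i,l),\\
  &&&\log p_i^l+t^l+\zeta_i^l\ge\delta_{x_i^l-1}\qquad(\text{all }i,l\text{ with }x_i^l\ge2),\\
  &&&\log k\le\delta_k\le\log(k+1)\qquad(1\le k\le\textstyle\max_{i,l}x_i^l).
\end{alignat*}
Here $\delta_k=\log d(k)$, and strict monotonicity is restored by an arbitrarily small perturbation.
Whenever its value is at most $\log n$, this program determines $\EXT_1(\Rec)$ within a factor $O(\log n)$.

\paragraph{Paradoxes forced by exactness}
Some paradoxes follow from a single observation, as in Lemma~\ref{lem:near}.
In the Japanese apportionment of 2012, as tabulated in~\cite{KNI}, take the pairs (Kochi, Tokyo), (Tokushima, Kanagawa), and (Fukui, Aichi).
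Against the exact outcome built in that lemma, their paradox sizes exceed $0.28$, $0.19$, and $0.13$.
Every method containing this apportionment therefore has $\PAR_1>0.6$.

\paragraph{Paradoxes not visible in the record}
Corollary~\ref{cor:record} also detects paradoxes that no such direct comparison reveals.
Take the special outcomes in the proof of Theorem~\ref{thm:exp}, with $\tau$ reduced to $1/(4L^4)$.
By the same count, any two outcomes that are special or exact have $\pdx_1\le2\tau L^3=O(n^{-1/4})$.
Yet Lemma~\ref{lem:witness} gives $\Delta\ge1/8$.
Hence every method containing this record has $\PAR_1=\Omega(1/\log n)$.

\section{Conclusion}
\label{sec:conclusion}

For anonymous and exact methods with at least four regions, small population paradoxes force closeness to a single divisor method, uniformly in the house size.
For small paradoxes, the worst-case loss in the $\ell_q$-norm has order $1+q^{-1}\log n$.
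The inverse optimization value of~\cite{KNI}, once minimized over the divisor criterion, thus reflects a defect that can be stated without reference to divisor methods.

Our proof compares different house sizes, and it remains to find the right bound when paradoxes are controlled only at one fixed house size.
We have not treated $n=3$ or determined the best exponential rate for large $\eps$.
Finally, the constant $C$ has not been optimized, and a much smaller one would be needed to use the lower bound of Corollary~\ref{cor:record} numerically.

\end{document}
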